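# The Free Poisson Bootstrap in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The pair bootstrap refits a model with approximately Poisson sample weights, and it misestimates the variance when the number of samples $n$ is proportional to the dimension $d$. We ask whether some other fixed law of weights is exact at every ratio $\alpha=n/d$. We obtain three answers: i) for least squares there is exactly one such law up to scale, the *free* Poisson (Marchenko–Pastur) law, and the accuracy of any other law is determined by how many of its moments are Catalan numbers; ii) after division by one minus the leverage, the same weights reproduce the sampling distribution of contrasts on arbitrary incoherent deterministic designs with homoskedastic noise; iii) for ridge regression with penalty $\lambda$, weights that give the correct variance at every noise level exist if and only if $\alpha+\lambda>1$, and free Poisson weights on both the samples and the penalty recover the Bayes posterior variance at every $\alpha>0$.

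## 1 Introduction

In a bootstrap sample, the number of copies of each observation is approximately Poisson with mean one. In fixed dimension this law matters little: to first order, other weights of mean one and variance one give the same error bars. In the proportional regime the whole law matters, and Poisson weights give the wrong variance (El Karoui and Purdom, 2018; Clarté et al., 2024).

One entry in Table 1 of Clarté et al. (2024) suggests that they are nonetheless close to being right. As $\alpha\to\infty$, the variance of ridge regression is of order $\alpha^{-1}$ and the error of the jackknife is of order $\alpha^{-2}$. The error of the pair bootstrap is only of order $\alpha^{-3}$. What causes this extra cancellation, and can it be continued to all orders?

We show that it comes from a coincidence of moments. The moments of the Poisson law are the Bell numbers $1,2,5,15,\dots$, which count set partitions. An exact bootstrap needs the Catalan numbers $1,2,5,14,\dots$, which count non-crossing partitions. These are the moments of the free Poisson law,
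$$
\frac{1}{2\pi}\sqrt{\frac{4-x}{x}}\;\mathrm dx,\qquad 0<x<4, \tag{1}
$$
which is the law of $4\cdot\mathrm{Beta}(\tfrac12,\tfrac32)$. With these weights, the bootstrap of least squares on a Gaussian design is consistent for every $\alpha>1$, with nothing to tune. The same law turns out to work far beyond Gaussian designs.

## 2 Setting & motivation

We start from the *Gaussian model*
$$
y_i=\theta_\star^\top x_i+\xi_i,\qquad x_i\sim\mathcal N(0,I_d/d),\quad \xi_i\sim\mathcal N(0,\Delta),\quad\theta_\star\sim\mathcal N(0,I_d),
$$
where all variables are independent and $n/d\to\alpha$. We write $X$ for the matrix with rows $x_i^\top$. For nonnegative weights $p=(p_1,\dots,p_n)$, let
$$
\hat\theta_\lambda(p)=\operatorname*{argmin}_{\theta\in\mathbb R^d}\sum_{i=1}^np_i(y_i-\theta^\top x_i)^2+\lambda\|\theta\|^2,\qquad \hat\theta_\lambda=\hat\theta_\lambda(\mathbf 1).
$$
We drop the subscript when $\lambda=0$.

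### 2.1 What is to be estimated

**Frequentist variance —** The first target is $\frac1d\mathbb E\|\hat\theta_\lambda-\mathbb E[\hat\theta_\lambda\mid\theta_\star]\|^2$.

**Conditional distribution —** Confidence intervals need the law of a contrast $u^\top(\hat\theta-\theta_\star)$ given $X$.

**Bayesian variance —** For $\lambda=\Delta$ the posterior is $\mathcal N(\hat\theta_\lambda,\Delta(X^\top X+\lambda I)^{-1})$. We write $\mathrm{Var}_{\rm bo}$ for the trace of its covariance divided by $d$.

### 2.2 Resampling estimates

The resampling variance is
$$
\widehat{\mathrm{Var}}=\tfrac1d\,\mathbb E_p\big\|\hat\theta_\lambda(p)-\mathbb E_p\hat\theta_\lambda(p)\big\|^2 ,
$$
where $\mathbb E_p$ averages over the weights with the data held fixed. For i.i.d. weights with law $\mu\neq\delta_0$ on $[0,\infty)$, define
$$
h_\mu(v)=\int\frac{pv}{1+pv}\,\mu(\mathrm dp),\qquad s_\mu(v)=\int\Big(\frac{pv}{1+pv}\Big)^2\mu(\mathrm dp).
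$$
Let $v_\mu>0$ be the unique solution of
$$
\lambda v+\alpha h_\mu(v)=1. \tag{2}
$$
When $\lambda=0$, a solution requires $\alpha>\alpha_\mu:=1/\mu((0,\infty))$. For the unweighted fit we write $\bar v=v_{\delta_1}$ and $\bar h=\bar v/(1+\bar v)$.

After rearrangement, Theorem 4.1 and Proposition C.1 of Clarté et al. (2024) give the asymptotic resampling variance and the asymptotic frequentist variance as
$$
\widehat{\mathcal V}_\mu=(\Delta+\lambda^2v_\mu^2)\left(\frac1{1-\alpha s_\mu(v_\mu)}-\frac1{1-\alpha h_\mu(v_\mu)^2}\right),\qquad
\mathcal V=(\Delta+\lambda^2\bar v^2)\,\frac{\alpha\bar h^2}{1-\alpha\bar h^2}. \tag{3}
$$
The case $\lambda=0$ goes back to Theorem 2 of El Karoui and Purdom (2018). The denominators are positive because $\alpha h_\mu^2\le\alpha s_\mu<\alpha h_\mu\le1$.

We denote by $\mathrm{fPois}(r)$ the free Poisson law of rate $r>0$. It has density $\sqrt{(4r-(x-1-r)^2)_+}/(2\pi x)$ and an atom of mass $(1-r)_+$ at zero. The law (1) is $\mathrm{fPois}(1)$.

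## 3 Contributions & related work

The closest work is that of El Karoui and Purdom (2018). They proved that the pair bootstrap is inconsistent for least squares, and proposed weights calibrated separately for each $d/n$ under a Gaussian design. Because their corrections depend on the model, they suggested that a universal method might be hard to obtain. Clarté et al. (2024) treated regularization and found that the standard schemes remain inconsistent for $\alpha<1$, even at the optimal penalty. Liang and Ma (2026) obtain variance consistency by resampling from a learned diffusion model, assuming a strongly log-concave design, Gaussian noise and an accurate score estimate.

Our **main contributions** are:

- We identify the unique weight law that is exact for least squares at every $\alpha$, and we compute the leading error of other laws from their moments. This explains the $\alpha^{-3}$ rate (Theorem 4.1).
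- We find the sharp threshold $\alpha+\lambda=1$ for the existence of calibrated weights in ridge regression, and give explicit weights above it (Theorem 4.2).
- We prove that the free Poisson bootstrap is consistent in variance and in distribution on deterministic designs with unequal leverages. We also determine what it estimates under heteroskedastic noise (Theorem 4.3 and Corollary 4.4).
- We recover the posterior variance and the posterior law of predictions at every $\alpha$, including $\alpha<1$ (Theorem 4.5).

**Further related work —** The pair bootstrap for contrasts is valid under conditions such as $d^{1+\delta}/n\to0$ (Mammen, 1993). Cattaneo et al. (2018) construct heteroskedasticity-robust standard errors with many covariates by inverting a Hadamard square of the residual projection. A matrix of this kind also appears in Theorem 4.3.

Free probability has been used to compute the effect of a given sketch or weight matrix on regression (Dobriban and Liu, 2019; LeJeune et al., 2024; Du and Patil, 2024). We solve the inverse problem of choosing the weights. Leverage-dependent rescaling is used to remove the bias of row sampling by Niu et al. (2025, 2026), and our factor $1/(1-h_i)$ serves the same purpose. Volume sampling achieves exact unbiasedness through dependent row selection (Dereziński and Warmuth, 2018).

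Reweighting the penalty together with the loss is the weighted Bayesian bootstrap of Newton et al. (2021), who use exponential weights. Exact Gaussian posterior samples can be obtained by a different mechanism, additive noise of known variance (Papandreou and Yuille, 2010).

## 4 Main technical results

Everything rests on one identity. If $W\sim\mathrm{fPois}(1)$ and $0\le h<1$, then
$$
p=\frac W{1-h},\quad t=\frac{p-1}{1+h(p-1)}\qquad\Longrightarrow\qquad \mathbb E\,t=0,\quad\mathbb E\,t^2=\frac1{1-h^2}. \tag{4}
$$
Here $t$ is the Sherman–Morrison coefficient for giving weight $p$ to an observation of leverage $h$. The first equality centers the refits at the original estimator, and the second gives them the right spread. One law of $W$ satisfies both for all $h$.

### 4.1 Identically distributed weights

The two theorems of this subsection are statements about the asymptotic variances (3). They are proved in Appendix A. Let $m_j$ be the $j$th moment of $\mu$, and let $\mathrm{Cat}_j=\frac1{j+1}\binom{2j}j$.

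**Theorem 4.1 (The exact weight law for least squares).**

(a) *Let $\lambda=0$. If $\mu$ is the law of $cW$ with $W\sim\mathrm{fPois}(1)$ and $c>0$, then $\widehat{\mathcal V}_\mu=\mathcal V$ for every $\alpha>1$. Conversely, if $\widehat{\mathcal V}_\mu=\mathcal V$ on a set of ratios with an accumulation point in $(\alpha_\mu,\infty)$, then $\mu$ has this form.*

(b) *Let $\lambda=0$ and $k\ge1$. If $m_j=\mathrm{Cat}_j$ for $j\le k$ and $m_{k+1}<\infty$, then, as $\alpha\to\infty$,*
$$
\widehat{\mathcal V}_\mu-\mathcal V=(-1)^{k+1}\,k\,(m_{k+1}-\mathrm{Cat}_{k+1})\,\Delta\,\alpha^{-k}+o(\alpha^{-k}).
$$

(c) *Fix $\lambda\ge0$. If $(m_1,m_2,m_3)=(1,2,5)$ and $m_4<\infty$, then*
$$
\widehat{\mathcal V}_\mu-\mathcal V=\big(3(m_4-14)-4\lambda\big)\,\Delta\,\alpha^{-3}+o(\alpha^{-3}).
$$

For $\lambda>0$ we let the law depend on the known quantities $\alpha$ and $\lambda$. We call $\mu$ *calibrated* at $(\alpha,\lambda)$ if $\widehat{\mathcal V}_\mu=\mathcal V$ for every noise level $\Delta>0$.

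**Theorem 4.2 (Calibration threshold for ridge regression).** *Let $\alpha,\lambda>0$. A calibrated law exists if and only if*
$$
\alpha+\lambda>1 .
$$
*In that case the law of $W_r/(r-\bar h)$ is calibrated, where*
$$
W_r\sim\mathrm{fPois}(r),\qquad r=\bar h^2+(1-\bar h)^2\,\frac{1+\alpha\bar h^2}{1-\alpha\bar h^2}.
$$

### 4.2 Deterministic designs

The remaining results concern the bootstrap itself, and their proofs do not use (3). Consider a sequence of deterministic $n\times d$ matrices $X$ of rank $d$, with $n\to\infty$. Put
$$
G=(X^\top X)^{-1},\qquad H=XGX^\top,\qquad h_i=H_{ii}.
$$
We make three assumptions.

- **(A1)** There are constants $\eta,\gamma>0$ such that $\max_ih_i\le1-\eta$ and $\max_{i\ne j}|H_{ij}|\le(\log n)^{-1-\gamma}$.
- **(A2)** $y=X\theta_\star+\xi$, where the $\xi_i$ are independent and centered. Their variances $\sigma_i^2$ are bounded away from zero and their fourth moments are bounded.
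- **(A3)** $p_i=c_iW_i$, where the $W_i$ are i.i.d. $\mathrm{fPois}(1)$ and independent of $\xi$. The deterministic scales satisfy $\max_i|c_i(1-h_i)-1|\to0$.

The basic choice in (A3) is $p_i=W_i/(1-h_i)$. With $\odot$ the entrywise product and $\sigma^2=(\sigma_i^2)_i$, define
$$
\Pi=(I-H\odot H)^{-1}\big[(I-H)\odot(I-H)\big],\qquad \Omega=GX^\top\mathrm{Diag}(\Pi\sigma^2)XG .
$$

**Theorem 4.3 (Consistency on incoherent designs).** *Under* (A1)–(A3), *the following holds.*

(a) *$\Pi$ is a stochastic matrix, and $\Pi_{ii}\ge(1-h_i)/(1+h_i)$. In particular, $\Omega=\Delta G=\mathrm{Cov}(\hat\theta)$ when $\sigma_i^2\equiv\Delta$.*

(b) *Uniformly over $u\neq0$,*
$$
\frac{\mathbb E\,\mathrm{Var}_p\big(u^\top\hat\theta(p)\big)}{u^\top\Omega u}\to1,\qquad
\frac{\mathbb E\big(u^\top(\mathbb E_p\hat\theta(p)-\hat\theta)\big)^2}{u^\top\Omega u}\to0 .
$$
*If $\|G\|/\operatorname{tr}G\to0$, then also $d\,\widehat{\mathrm{Var}}/\operatorname{tr}\Omega\to1$ in probability.*

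(c) *Let $u=u_n$ satisfy $\|XGu\|_\infty/\|XGu\|\to0$. Then, in probability,*
$$
\frac{\mathrm{Var}_p(u^\top\hat\theta(p))}{u^\top\Omega u}\to1,\qquad
\sup_{x\in\mathbb R}\left|\mathbb P_p\left(\frac{u^\top(\hat\theta(p)-\hat\theta)}{\sqrt{u^\top\Omega u}}\le x\right)-\Phi(x)\right|\to0,
$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix B. The condition in (c) also makes $u^\top(\hat\theta-\theta_\star)$ asymptotically normal, by Lyapunov's theorem. Part (a) therefore shows that bootstrap intervals have asymptotically exact coverage in two cases: when the noise is homoskedastic, and when $\max_ih_i\to0$ with arbitrary variances.

For Gaussian designs no leverage correction is needed.

**Corollary 4.4 (Gaussian designs).** *In the Gaussian model with $\alpha>1$ and $\lambda=0$, let the weights be i.i.d. $\mathrm{fPois}(1)$. Then $\widehat{\mathrm{Var}}\to\Delta/(\alpha-1)$ in probability. For every deterministic sequence $u\ne0$, the Kolmogorov distance between the bootstrap law of $u^\top(\hat\theta(p)-\hat\theta)$ and the law of $u^\top(\hat\theta-\theta_\star)$ given $X$ tends to zero in probability.*

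### 4.3 Resampling the penalty

**Theorem 4.5 (Recovery of the Bayes posterior variance).** *In the Gaussian model, let $\alpha>0$ and $\lambda=\Delta$. With $W_1,\dots,W_{n+d}$ i.i.d. $\mathrm{fPois}(1)$, define*
$$
\theta^*=\operatorname*{argmin}_\theta\sum_{i=1}^nW_i(y_i-\theta^\top x_i)^2+\frac{\lambda}{\alpha\bar v}\sum_{j=1}^dW_{n+j}\,\theta_j^2 .
$$
*Then, in probability,*
$$
\tfrac1d\|\mathbb E_W\theta^*-\hat\theta_\lambda\|^2\to0,\qquad \tfrac1d\,\mathbb E_W\|\theta^*-\mathbb E_W\theta^*\|^2-\mathrm{Var}_{\rm bo}\to0 .
$$
*Let $x_0\sim\mathcal N(0,I_d/d)$ be an independent test point. Given the data and $x_0$, the Kolmogorov distance between the law of $x_0^\top\theta^*$ and the posterior law of $x_0^\top\theta_\star$ tends to zero in probability.*

Corollary 4.4 and Theorem 4.5 are proved in Appendix C.

## 5 Discussions and main findings

| Weights | First moments | Leading term of $(\widehat{\mathcal V}_\mu-\mathcal V)/\Delta$ |
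|---|---|---|
| Uniform on $\{0,2\}$ (half-sampling) | $1,2,4$ | $2\alpha^{-2}$ |
| Exponential (Bayesian bootstrap) | $1,2,6$ | $-2\alpha^{-2}$ |
| Poisson (pair bootstrap) | $1,2,5,15$ | $3\alpha^{-3}$ |
| One plus Mammen's two-point variable | $1,2,5,13$ | $-3\alpha^{-3}$ |
| Free Poisson | $1,2,5,14,42,\dots$ | $0$ for all $\alpha>1$ |

*Table 1: Errors for least squares, from Theorem 4.1.*

### 5.1 Least squares

**Rates —** For the pair bootstrap, Theorem 4.1(c) gives the error $(3-4\lambda)\Delta\alpha^{-3}$. This differs from the constant $4\lambda+7$ printed in Appendix C of Clarté et al. (2024), but it agrees with their Figure 1. At $\alpha=1000$ that figure has gaps of size $2.96\cdot10^{-9}$ for $\lambda=0.01$ and $1.01\cdot10^{-9}$ for $\lambda=1$.

**Why this law —** Replace $\mathrm{Diag}(p)$ by $S^\top S$, where $S$ is a square Gaussian matrix. The inverse Wishart formula shows that the refit has covariance $\|y-X\hat\theta\|^2G/(n-d-1)$, which is essentially the textbook estimate. The limiting spectrum of $S^\top S/n$ is (1), so this law is natural for rotationally invariant designs. That argument does not cover unequal leverages, where the local identity (4) is needed.

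**Limits —** With heteroskedastic noise and large leverages, the bootstrap replaces each $\sigma_i^2$ by the average $(\Pi\sigma^2)_i$, so it need not be consistent.

Some incoherence is also necessary. If each parameter is the mean of just two observations, the expected bootstrap variance is $2\Delta\,\mathrm{Var}(p_1/(p_1+p_2))$. For any positive weights independent of the labels, this is smaller than the true variance $\Delta/2$.

### 5.2 Ridge regression

**Variance —** Theorem 4.2 separates two failures observed by Clarté et al. (2024). At their choice $\lambda=1$, the right weights repair the bootstrap for every $\alpha>0$. At $\lambda=0.01$ and $\alpha\le0.99$, no law of sample weights is calibrated.

**Bias —** The proof shows that a calibrated law has $v_\mu=\bar v$. By Remark C.3 of Clarté et al. (2024), its asymptotic bias estimate is then zero, whereas the true squared bias is $\lambda^2\bar v^2>0$. So no weight law estimates both bias and variance correctly at all noise levels.

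**Posterior —** Clarté et al. (2024) also observe that resampling underestimates $\mathrm{Var}_{\rm bo}$ at small $\alpha$. Theorem 4.5 closes this gap. It does not assert that individual coordinates of $\theta^*$ follow their posterior laws.

## 6 Conclusion & Perspectives

For least squares with homoskedastic noise, the high-dimensional failure of the pair bootstrap can be removed by changing the weight law. The replacement is unique up to scale, and it is the free analogue of the Poisson law. With a leverage correction it works on general incoherent designs, and applied to the penalty it gives Bayesian error bars when $d>n$.

All our results concern the square loss. We leave open whether logistic regression admits an exact weight law of its own, and whether (A1) can be weakened to $\max_{i\ne j}|H_{ij}|\to0$.

## A Derivation of the results for identically distributed weights

For every law $\mu$, differentiation under the integral gives
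$$
v\,h_\mu'(v)=h_\mu(v)-s_\mu(v). \tag{5}
$$

### A.1 The free Poisson law

**Lemma A.1.** *For $\mu=\mathrm{fPois}(r)$, the function $h=h_\mu(v)$ increases from $0$ to $\min(1,r)$, and*
$$
v=\frac h{(1-h)(r-h)},\qquad \frac{s_\mu(v)}{h^2}=1+\frac{(1-h)^2}{r-h^2}.
$$
*In particular, for $r=1$ we have $v=h/(1-h)^2$ and $s_\mu(v)=2h^2/(1+h)$.*

*Proof.* The upper limit of $h_\mu$ is $\mu((0,\infty))=\min(1,r)$. The Cauchy transform $g(z)=\int(z-p)^{-1}\mu(\mathrm dp)$ satisfies the Marchenko–Pastur equation $zg=1+rg/(1-g)$ (Nica and Speicher, 2006, Lecture 12). At $z=-1/v$ we have $g=-v(1-h)$, and substituting gives the first formula. Its logarithmic derivative gives
$$
vh'=\Big(\frac1h+\frac1{1-h}+\frac1{r-h}\Big)^{-1}=\frac{h(1-h)(r-h)}{r-h^2}.
$$
The second formula now follows from (5). ∎

To deduce (4), take $0<h<1$ and $v=h/(1-h)^2$. Then
$$
1+(1-h)t=\frac1h\cdot\frac{vW}{1+vW}.
$$
By the lemma, this variable has mean $1$ and second moment $2/(1+h)$, which is (4). For $h=0$ we have $t=W-1$, and (4) follows from $\mathbb EW=1$ and $\mathbb EW^2=2$.

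### A.2 Proof of Theorem 4.1

A subscript ${\rm f}$ refers to $\mathrm{fPois}(1)$.

**Part (a).** When $\lambda=0$ we have $h_\mu(v_\mu)=\bar h=1/\alpha$. By (3) and (5),
$$
\frac{\widehat{\mathcal V}_\mu-\mathcal V}\Delta=\mathcal E_\mu(v_\mu),\qquad
\mathcal E_\mu(v):=\frac{h_\mu(v)}{v\,h_\mu'(v)}-\frac{1+h_\mu(v)}{1-h_\mu(v)} .
$$
Lemma A.1 shows that $\mathcal E_\mu\equiv0$ for $\mathrm{fPois}(1)$ and its dilations.

For the converse, note that $\mathcal E_\mu$ is real-analytic on $(0,\infty)$, and that $\alpha\mapsto v_\mu$ is a homeomorphism from $(\alpha_\mu,\infty)$ onto $(0,\infty)$. The hypothesis therefore forces $\mathcal E_\mu\equiv0$, that is,
$$
\frac{\mathrm d}{\mathrm dv}\log\frac{h_\mu}{(1-h_\mu)^2}=\frac1v .
$$
Hence $h_\mu/(1-h_\mu)^2=cv$ for some $c>0$, and so $h_\mu(v)=h_{\rm f}(cv)$. The function $1-h_\mu(v)=\int(1+pv)^{-1}\mu(\mathrm dp)$ determines $\mu$, by uniqueness of the Stieltjes transform. Thus $\mu$ is the law of $cW$.

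**Part (b).** Put $\delta=m_{k+1}-\mathrm{Cat}_{k+1}$. On $[0,\infty)$, the Taylor remainders of $x/(1+x)$ and $x/(1+x)^2$ after order $k+1$ are at most $C\min(x^{k+1},x^{k+2})$ in absolute value. Dominated convergence gives, as $v\to0$,
$$
h_\mu-h_{\rm f}=(-1)^k\delta\,v^{k+1}+o(v^{k+1}),\qquad vh_\mu'-vh_{\rm f}'=(-1)^k(k+1)\delta\,v^{k+1}+o(v^{k+1}). \tag{6}
$$
All four functions on the left are asymptotic to $v$. Therefore
$$
\mathcal E_\mu(v)=\mathcal E_\mu(v)-\mathcal E_{\rm f}(v)=(-1)^{k+1}k\,\delta\,v^k+o(v^k).
$$
Since $v_\mu\sim1/\alpha$, this proves (b).

**Part (c).** Write $\kappa=1/\alpha$, $\delta=m_4-14$, $v=v_\mu$ and $h=h_\mu(v)$. Set
$$
b=\alpha h^2,\qquad\bar b=\alpha\bar h^2,\qquad\varrho=s_\mu(v)/h^2-1 .
$$
Equation (2) gives $v=\kappa+(m_2-\lambda)\kappa^2+O(\kappa^3)$, so $v-\bar v=\kappa^2+O(\kappa^3)$. It also gives $b=\kappa(1-\lambda v)^2$ and $h-b=\lambda vh$. Thus
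$$
b/\bar b=1-2\lambda\kappa^2+O(\kappa^3),\qquad h-b=\lambda\kappa^2+O(\kappa^3).
$$
By (5) and (6) with $k=3$, we have $s_\mu(v)=s_{\rm f}(v)+3\delta v^4+o(v^4)$. Lemma A.1 then yields
$$
\varrho=\frac{1-h}{1+h}+3\delta\kappa^2+o(\kappa^2)=\frac{1-b}{1+b}+(3\delta-2\lambda)\kappa^2+o(\kappa^2).
$$
The large parenthesis in (3) equals $\frac b{1-b}\cdot\frac\varrho{1-b-b\varrho}$. Its second factor equals $1$ at $\varrho=(1-b)/(1+b)$ and has derivative $1+O(\kappa)$ in $\varrho$ nearby. The parenthesis is therefore
$$
\frac{\bar b}{1-\bar b}\Big(1+(3\delta-4\lambda)\kappa^2+o(\kappa^2)\Big).
$$
The two prefactors in (3) differ by $O(\kappa^3)$, and $\bar b\sim\kappa$. This proves (c). ∎

### A.3 Proof of Theorem 4.2

Both quantities in (3) are affine in $\Delta$. Comparing slopes and intercepts shows that $\mu$ is calibrated if and only if $v_\mu=\bar v$ and the slopes agree. With $\bar b=\alpha\bar h^2$, these conditions read
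$$
h_\mu(\bar v)=\bar h,\qquad s_\mu(\bar v)=\frac{2\bar h^2}{1+\bar b}. \tag{7}
$$
Substituting $\bar v=\bar h/(1-\bar h)$ in (2) gives
$$
1+\bar b=(1+\alpha+\lambda)\,\bar h. \tag{8}
$$
So (7) forces $s_\mu(\bar v)/h_\mu(\bar v)=2/(1+\alpha+\lambda)$. Since $s_\mu<h_\mu$, we need $\alpha+\lambda>1$.

Conversely, suppose $\alpha+\lambda>1$. For the stated rate $r$,
$$
r-\bar h=\frac{(1-\bar h)(1+\bar b-2\bar h)}{1-\bar b},
$$
which is positive by (8). Let $\mu$ be the law of $W_r/(r-\bar h)$. Evaluating $h_\mu$ and $s_\mu$ at $\bar v$ amounts to applying Lemma A.1 at $v=\bar h/((1-\bar h)(r-\bar h))$. This gives
$$
h_\mu(\bar v)=\bar h,\qquad\frac{s_\mu(\bar v)}{\bar h^2}=1+\frac{1-\bar b}{1+\bar b},
$$
which is (7). ∎

## B Derivation of the results for deterministic designs

We write the refit as a resolvent in the nearly centered variables of (4), show that a finite expansion approximates it, and compute the second moments of that expansion. Centering these variables is the idea of the coherent potential approximation (Soven, 1967).

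In B.1–B.4, expectations are over the weights only. We take $n$ large enough that $1/2\le c_i\le2/\eta$. Constants $C$ do not depend on $n$, but may depend on the truncation order $L$.

### B.1 Reduction to a resolvent

Let $P=\mathrm{Diag}(p)$ and $J=H-\mathrm{Diag}(h)$, and let $T=\mathrm{Diag}(t)$ with
$$
t_i=\frac{p_i-1}{1+h_i(p_i-1)} .
$$
Then $\|J\|\le1$, $(J^2)_{ii}=h_i(1-h_i)$ and $|t_i|\le8/\eta^2$. The map $p_i\mapsto t_i$ is $\eta^{-2}$-Lipschitz, so (4) and (A3) give
$$
\max_i|\mathbb Et_i|\to0,\qquad\max_i|\mathbb Et_i^2-\tau_i|\to0,\qquad\tau_i:=\frac1{1-h_i^2}. \tag{9}
$$

For a contrast $u$, put $a=XGu$ and $z=X(X^\top PX)^{-1}u$. Then
$$
u^\top(\hat\theta(p)-\hat\theta)=w^\top\xi,\qquad w=Pz-a,
$$
and we have $Hz=z$ and $HPz=a$. Let $D=I+\mathrm{Diag}(h)(P-I)$. It satisfies $TD=P-I$ and $(I+JT)D=I+H(P-I)$. With $\zeta=Dz$ we obtain
$$
(I+JT)\zeta=a,\qquad w=(I-H)T\zeta. \tag{10}
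$$

### B.2 Invertibility

We use Theorem 5 of Tropp (2008), a form of a result of Bourgain and Tzafriri (1991).

> For $\gamma'>0$ and $\epsilon\in(0,1)$ there is $\rho\in(0,1)$ such that the following holds for all large $n$. Let $A$ be an $n\times n$ matrix of norm one whose entries are at most $(\log n)^{-1-\gamma'}$ in absolute value. Let $R$ be diagonal with i.i.d. Bernoulli$(\rho)$ entries. Then $(\mathbb E\|RAR\|^q)^{1/q}\le\epsilon$ for $q=2\lceil\log n\rceil$.

**Lemma B.1.** *Let $\Lambda=\|(I+JT)^{-1}\|$. There is $C_0=C_0(\eta,\gamma)$ such that $\mathbb E[\Lambda^2\mathbf 1\{\Lambda>C_0\}]\to0$.*

*Proof.* Write $H=UU^\top$ with $U^\top U=I_d$. The Woodbury identity gives
$$
(I+JT)^{-1}=D\big(I-U(U^\top PU)^{-1}U^\top(P-I)\big).
$$
Let $R$ be the coordinate projection on a set $S$, and suppose $\|RJR\|\le\eta/2$. Then $\|U^\top RU\|=\|RHR\|\le1-\eta/2$. Hence $U^\top PU\succeq\frac\eta4\min_{i\notin S}W_i\cdot I$, and so
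$$
\Lambda\le C\big/\min_{i\notin S}W_i. \tag{11}
$$

Take $\rho$ from the quoted theorem with $\gamma'=\gamma/2$ and $\epsilon=e^{-5}\eta/2$. Let $S=\{i:W_i\le x_\rho\}$, where $x_\rho>0$ is the $\rho$-quantile of (1). We claim that
$$
\mathbb P(\|RJR\|>\eta/2)\le n^{-10}.
$$
This is trivial if $\|J\|\le\eta/2$. Otherwise the theorem applies to $J/\|J\|$ for large $n$, and the claim follows from Markov's inequality. By (11), $\mathbb P(\Lambda>C_0)\le n^{-10}$ for $C_0=C/x_\rho$.

Next let $S$ index the eight smallest $W_i$. Then $\|RJR\|\le8\max|J_{ij}|\le\eta/2$, so $\Lambda\le C/W_{(9)}$ always. Since $\mathbb P(W\le x)\le\sqrt x$, we have $\mathbb P(W_{(9)}\le x)\le(n^2x)^{9/2}$, and hence $\mathbb E\Lambda^4\le Cn^8$. Cauchy–Schwarz gives $\mathbb E[\Lambda^2\mathbf 1\{\Lambda>C_0\}]\le C/n$. ∎

### B.3 Finite expansions

The next lemma is a standard hypercontractive estimate, in the style of Mossel et al. (2010).

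**Lemma B.2.** *Every polynomial $F$ of total degree at most $L$ in $t_1,\dots,t_n$ satisfies $\|F\|_{L^4}\le C\|F\|_{L^2}$.*

*Proof.* The Gram matrix of $1,t_i,\dots,t_i^L$ is positive definite and continuous in $(h_i,c_i)$, which ranges over a compact set. So every polynomial $g(t_i)$ of degree at most $L$ satisfies $\|g\|_{L^\infty}\le K\|g\|_{L^2}$, with $K$ independent of $i$ and $n$.

If $\mathbb Eg=0$, $\varsigma=\|g\|_{L^2}$ and $x\in\mathbb R$, then for small $\epsilon=\epsilon(K)$,
$$
\mathbb E(x+\epsilon g)^4\le x^4+6\epsilon^2x^2\varsigma^2+4\epsilon^3K|x|\varsigma^3+\epsilon^4K^2\varsigma^4\le(x^2+\varsigma^2)^2 .
$$
Thus $x+g\mapsto x+\epsilon g$ is a contraction from $L^2$ to $L^4$ on these polynomials. By Minkowski's inequality, so is the tensor product of these maps over $i$.

Let $F=\sum_{|S|\le L}F_S$ be the Hoeffding decomposition. Applying the tensor product to $\sum_S\epsilon^{-|S|}F_S$ gives $\|F\|_{L^4}\le\epsilon^{-L}\|F\|_{L^2}$. ∎

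For any deterministic $a\in\mathbb R^n$ with $\|a\|\le1$, define $\zeta^{(k)}=(-JT)^ka$.

**Lemma B.3.** *Fix $L$, and let $\chi$ be a sum of distinct terms among $\zeta^{(0)},\dots,\zeta^{(L)}$. Uniformly over $a$ and over deterministic symmetric $B$ with $\|B\|\le1$,*
$$
\|\mathbb E\,T\chi\|\to0,\qquad\mathbb E\,(T\chi)^\top B(T\chi)-\sum_iB_{ii}\,\tau_i\,\mathbb E\chi_i^2\to0. \tag{12}
$$
*Moreover, for each fixed $k\ge1$ and uniformly over $a$,*
$$
\max_i\mathbb E(\zeta_i^{(k)})^2\to0. \tag{13}
$$

*Proof.* The matrices $M^{(k)}=(-JT)^k(-J)$ are symmetric and have bounded norm. Put
$$
\mathsf M_{ij}=\sum_{k<L}|M_{ij}^{(k)}|,\qquad\mathsf Z_i=\sum_{k\le L}|\zeta_i^{(k)}|,\qquad m_{ij}=\|\mathsf M_{ij}\|_{L^4},\qquad\omega_i=\|\mathsf Z_i\|_{L^4},
$$
and let $\delta_L=\max_{i,j}m_{ij}$. Lemma B.2 gives
$$
\sum_i\omega_i^2\le C,\qquad\max_i\sum_jm_{ij}^2\le C. \tag{14}
$$

*Step 1: removing one or two variables.* A superscript $i$ means that $t_i$ is set to zero, and a superscript $ij$ means that both $t_i$ and $t_j$ are. Telescoping gives
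$$
\zeta^{(k)}-\zeta^{(k),i}=\sum_{l<k}M^{(k-1-l)}e_i\;t_i\,\zeta_i^{(l),i}. \tag{15}
$$
Taking the $i$th coordinate and using induction on $k$, we get $\mathsf Z_i^i\le C\mathsf Z_i$. Hence, for all $i,j$ and $k\le L$,
$$
|\zeta_j^{(k)}-\zeta_j^{(k),i}|\le C\,\mathsf M_{ij}\mathsf Z_i. \tag{16}
$$
For $a=-Je_j$ we have $\zeta_i^{(k)}=M_{ij}^{(k)}$, so the same induction gives $\mathsf M_{ij}^i\le C\mathsf M_{ij}$.

These bounds are deterministic, and they remain valid in the system where $t_i=0$. Therefore, for $i\ne j$,
$$
|\chi_i^i-\chi_i^{ij}|\le C\,\mathsf M_{ij}^i\mathsf Z_j^i\le C\,\mathsf M_{ij}(\mathsf Z_i+\mathsf Z_j). \tag{17}
$$

*Step 2: if $\delta_L\to0$, then (12) holds.* Let $\bar t_i=t_i-\mathbb Et_i$ and $g_i=\bar t_i\chi_i^i$. The two factors of $g_i$ are independent, so $\mathbb Eg_i=0$ and $\mathbb Eg_i^2=\mathrm{Var}(t_i)\,\mathbb E(\chi_i^i)^2$. By (9), (14) and (16),
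$$
\mathbb E\|T\chi-g\|^2\to0,\qquad\sum_i\big|\mathbb Eg_i^2-\tau_i\mathbb E\chi_i^2\big|\to0 .
$$
For $i\neq j$,
$$
\mathbb Eg_ig_j=\mathbb E\big[\bar t_i\bar t_j(\chi_i^i-\chi_i^{ij})(\chi_j^j-\chi_j^{ij})\big].
$$
Indeed, in each added term one of $\bar t_i,\bar t_j$ is independent of all the other factors. By (17) and Hölder's inequality, $|\mathbb Eg_ig_j|\le Cm_{ij}^2(\omega_i^2+\omega_j^2)$. The rows of $B$ have norm at most one, so (14) gives
$$
\sum_{i\ne j}|B_{ij}|\,|\mathbb Eg_ig_j|\le C\delta_L\sum_i\omega_i^2\sum_j|B_{ij}|m_{ij}\le C\delta_L .
$$
This proves (12).

*Step 3: induction on $L$.* We have $\delta_0=0$. Suppose $\delta_L\to0$, and apply (12) with $\chi=\zeta^{(k)}$, $k\le L$, and $B=Je_ie_i^\top J$. Uniformly in $i$ and $a$,
$$
\mathbb E(\zeta_i^{(k+1)})^2\le C\max_jJ_{ij}^2+o(1)\to0 .
$$
This is (13) up to order $L+1$. Now take $a=-Je_j$. Together with Lemma B.2 and $\max|J_{ij}|\to0$, it gives $\delta_{L+1}\to0$. ∎

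### B.4 Moments of the refit

**Proposition B.4.** *Let $\|a\|=1$, let $w$ be given by (10), and let $\Sigma=\mathrm{Diag}(\sigma^2)$.*

(i) *Uniformly in $a$, $\|\mathbb Ew\|\to0$ and $\mathbb E\,w^\top\Sigma w-\sum_ia_i^2(\Pi\sigma^2)_i\to0$.*

(ii) *If $\|a\|_\infty\to0$, then $\|\mathbb Eww^\top\|\to0$. Moreover, $\|w\|_\infty\to0$ and $w^\top\Sigma w-\mathbb Ew^\top\Sigma w\to0$ in probability.*

*Proof.* **Truncation.** We have $(J^2)_{ii}\tau_i=h_i/(1+h_i)\le1/2$. Applying (12) repeatedly with $B=J^2$ gives $\mathbb E\|\zeta^{(L)}\|^2\le2^{-L}+o(1)$.

Let $\chi_L=\sum_{k<L}\zeta^{(k)}$. Then $\zeta-\chi_L=(I+JT)^{-1}\zeta^{(L)}$, and $\|\zeta^{(L)}\|$ is bounded deterministically for fixed $L$. Lemma B.1 yields
$$
\limsup_{n\to\infty}\ \sup_a\ \mathbb E\|\zeta-\chi_L\|^2\le C_0^2\,2^{-L}. \tag{18}
$$
Also $\mathbb E\|\zeta\|^2\le C_0^2+o(1)$. Letting $n\to\infty$ and then $L\to\infty$, we see that (12) holds with $\chi=\zeta$.

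**Part (i).** The claim about $\mathbb Ew$ is now immediate. Put $\phi_i=\tau_i\mathbb E\zeta_i^2$, and let $\Gamma$ be any deterministic diagonal matrix of signs. From $\zeta=a-JT\zeta$ and (12) with $B=J\Gamma J$,
$$
\sum_i\Gamma_{ii}(1-h_i^2)\phi_i=\sum_i\Gamma_{ii}\Big(a_i^2+\sum_{j\ne i}H_{ij}^2\phi_j\Big)+o(1),
$$
uniformly in $\Gamma$. In other words,
$$
\|(I-H\odot H)\phi-a\odot a\|_1\to0 .
$$
The symmetric nonnegative matrix $H\odot H$ has row sums $h_i\le1-\eta$. Hence $(I-H\odot H)^{-1}$ has norm at most $1/\eta$ on $\ell^1$. Using (12) once more, with $B$ proportional to $(I-H)\Sigma(I-H)$,
$$
\mathbb E\,w^\top\Sigma w=\phi^\top\big[(I-H)\odot(I-H)\big]\sigma^2+o(1)=(a\odot a)^\top\Pi\sigma^2+o(1).
$$

**Part (ii).** By (18), it suffices to prove the three claims for $\tilde w=(I-H)T\chi_L$ with $L$ fixed.

The assumption $\|a\|_\infty\to0$, together with (13) and Lemma B.2, gives $\max_i\omega_i\to0$. Taking $B$ of rank one in (12) gives $\|\mathbb E\tilde w\tilde w^\top\|\to0$. Lemma B.2 then gives
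$$
\mathbb E\|\tilde w\|_\infty^4\le C\sum_i(\mathbb E\tilde w_i^2)^2\le C\|\mathbb E\tilde w\tilde w^\top\|\to0 .
$$

Finally, let $F=\tilde w^\top\Sigma\tilde w$. By (15),
$$
\tilde w-\tilde w^j=\sum_{l<L}N_le_j\;t_j\zeta_j^{(l),j},\qquad N_l=(I-H)\Big(I+T\sum_{l<k<L}M^{(k-1-l)}\Big).
$$
The matrices $N_l$ have bounded norm and are the same for every $j$. Hence
$$
|F-F^j|\le C\,\mathsf Z_j\Big(\mathsf Z_j+\sum_{l<L}\big|(N_l^\top\Sigma\tilde w)_j\big|\Big).
$$
The squares of the last factor have a deterministically bounded sum over $j$. The Efron–Stein inequality therefore gives
$$
\mathrm{Var}\,F\le\sum_j\mathbb E(F-F^j)^2\le C\,\mathbb E\max_j\mathsf Z_j^2\le C\Big(\sum_j\omega_j^4\Big)^{1/2}\to0 .\qquad∎
$$

### B.5 Proof of Theorem 4.3

**Part (a).** The Neumann series shows that $(I-H\odot H)^{-1}$ is entrywise nonnegative, with $i$th diagonal entry at least $1/(1-h_i^2)$. Hence $\Pi$ is nonnegative and $\Pi_{ii}\ge(1-h_i)^2/(1-h_i^2)$. Since $H$ and $I-H$ are projections, both $(I-H)\odot(I-H)$ and $I-H\odot H$ have row sums $1-h_i$. Thus $\Pi\mathbf 1=\mathbf 1$.

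**Part (b).** Normalize $u$ so that $\|a\|=1$. By (a), $u^\top\Omega u=\sum_ia_i^2(\Pi\sigma^2)_i$ is bounded above and away from zero. With $K_a=\mathrm{Cov}_p(w)$,
$$
\mathrm{Var}_p(u^\top\hat\theta(p))=\xi^\top K_a\xi,\qquad u^\top(\mathbb E_p\hat\theta(p)-\hat\theta)=(\mathbb E_pw)^\top\xi .
$$
The two uniform limits follow from Proposition B.4(i).

For positive semidefinite $K$, (A2) gives
$$
\mathrm{Var}(\xi^\top K\xi)\le C\operatorname{tr}K^2\le C\|K\|\operatorname{tr}K. \tag{19}
$$
Now $d\,\widehat{\mathrm{Var}}=\xi^\top K\xi$ with $K=\sum_jK_{XGe_j}$, and its mean is $(1+o(1))\operatorname{tr}\Omega$. Writing $\mathcal W=(I-H)T(I+JT)^{-1}$, we have
$$
K\preceq\mathbb E_p[\mathcal WXG^2X^\top\mathcal W^\top].
$$
Lemma B.1 gives $\|K\|\le C\|G\|$ and $\operatorname{tr}K\le C\operatorname{tr}G$. Since $\operatorname{tr}\Omega\ge\operatorname{tr}G/C$, (19) proves the last claim of (b).

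**Part (c).** Proposition B.4(ii) gives $\|K_a\|\to0$, and $\operatorname{tr}K_a$ is bounded. So (19) gives the convergence of the variance.

For the distribution we use the two-copy argument of Hoeffding (1952). Let $w'$ come from an independent copy of the weights. Then
$$
\mathbb E(w^\top\Sigma w')^2\le C\,\|\mathbb Eww^\top\|\;\mathbb E\|w'\|^2\to0 .
$$
By Proposition B.4, both $w^\top\Sigma w$ and $w'^\top\Sigma w'$ equal $u^\top\Omega u+o_{\mathbb P}(1)$, and both sup norms tend to zero in probability. Lyapunov's theorem, applied conditionally on the weights, shows that
$$
(w^\top\xi,\;w'^\top\xi)\big/\sqrt{u^\top\Omega u}\ \Rightarrow\ \mathcal N(0,I_2).
$$
Let $F_n(x)$ be the bootstrap distribution function in (c). The last display gives $\mathbb EF_n(x)\to\Phi(x)$ and $\mathbb EF_n(x)^2\to\Phi(x)^2$. So $F_n(x)\to\Phi(x)$ in probability for each $x$. The convergence is uniform because $F_n$ is monotone and $\Phi$ is continuous. ∎

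## C Derivation of the results for the Gaussian model

We use two consequences of concentration on the sphere. Each holds with probability tending to one as the dimension $N$ grows.

1. A uniformly distributed unit vector has sup norm at most $C\sqrt{\log N/N}$.
2. Let $A$ be a symmetric $N\times N$ matrix with $\|A\|\le1$ whose law is invariant under orthogonal conjugation. Then all entries of $A-(\operatorname{tr}A/N)I$ are at most $C\sqrt{\log N/N}$ in absolute value.

For the second, apply concentration to the quadratic form of $A$ at $e_i$ and $(e_i\pm e_j)/\sqrt2$, and take a union bound.

We apply Theorem 4.3 conditionally on the covariates. It suffices to verify its hypotheses in probability, since one can pass to almost surely convergent subsequences.

### C.1 Proof of Corollary 4.4

The matrix $H$ is orthogonally invariant and has trace $d$. Fact 2 gives (A1), and it gives (A3) with the common scale $c_i=1/(1-d/n)$. A common scale does not change the weighted least squares estimator.

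The direction of $XGu$ is uniform on the sphere, so Fact 1 gives the condition of Theorem 4.3(c). The standard Wishart limits are $\|G\|\to(\sqrt\alpha-1)^{-2}$ and $\operatorname{tr}G/d\to1/(\alpha-1)$. Given $X$, the contrast $u^\top(\hat\theta-\theta_\star)$ is exactly $\mathcal N(0,u^\top\Omega u)$. Both claims follow. ∎

### C.2 Proof of Theorem 4.5

Ridge regression is least squares on the augmented data
$$
\tilde X=\begin{pmatrix}X\\ \sqrt\lambda\,I_d\end{pmatrix},\qquad
\tilde y=\begin{pmatrix}y\\0\end{pmatrix}=\tilde X\theta_\star+\tilde\xi,\qquad
\tilde\xi=\begin{pmatrix}\xi\\-\sqrt\lambda\,\theta_\star\end{pmatrix}.
$$
Because $\lambda=\Delta$, the entries of $\tilde\xi$ are i.i.d. $\mathcal N(0,\Delta)$ given $X$. The difference between a weighted and the unweighted fit depends on $\tilde y$ only through $\tilde\xi$. The dependence between $\theta_\star$ and $\tilde\xi$ therefore does not affect the conclusions of Theorem 4.3.

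With $G=(X^\top X+\lambda I)^{-1}$, the augmented hat matrix is
$$
\tilde H=\begin{pmatrix}XGX^\top&\sqrt\lambda\,XG\\ \sqrt\lambda\,GX^\top&\lambda G\end{pmatrix}.
$$
Fact 2 applies to the two diagonal blocks. Each column of $\sqrt\lambda XG$ has norm at most one and a uniform direction, so Fact 1 applies to it. Its failure probability can be made $O(n^{-2})$ by enlarging $C$, which allows a union bound over the columns. Hence all off-diagonal entries of $\tilde H$ are $O(\sqrt{\log n/n})$.

The Marchenko–Pastur theorem gives $\operatorname{tr}G/d\to\bar v$. By Fact 2 and (2), the first $n$ leverages converge uniformly to $(1-\lambda\bar v)/\alpha=\bar h<1$. The last $d$ converge uniformly to $\lambda\bar v=1-\alpha\bar h<1$.

Thus (A1) holds, and (A3) holds with scale $1/(1-\bar h)$ on the samples and $1/(\alpha\bar h)$ on the penalty. Multiplying the weighted objective by $1-\bar h$ gives exactly the objective that defines $\theta^*$.

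Here $\Omega=\Delta G$ is the posterior covariance, and $\|G\|/\operatorname{tr}G\to0$. Theorem 4.3(b), summed over coordinates for the mean, gives the two limits in the statement.

Finally, let $a=\tilde XGx_0$. Then $\|a\|^2=x_0^\top Gx_0\to\bar v$ in probability. Given $X$, each $a_i$ is a centered Gaussian with variance at most $1/(\lambda d)$, so $\|a\|_\infty\to0$ in probability. By Theorem 4.3(c), the law of $x_0^\top\theta^*$ approaches $\mathcal N(x_0^\top\hat\theta_\lambda,\ \Delta\,x_0^\top Gx_0)$ in Kolmogorov distance. This is the posterior law of $x_0^\top\theta_\star$. ∎
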